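# Online Mixture of Correlated Experts: Competing with the Best Weighted Vote in Time $\exp(\tilde O(N^{6/7}))$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online aggregation of $N$ experts when the benchmark is the best weighted majority vote in hindsight. An adaptive adversary chooses the experts' answers and their scores, and the learner observes only the score of the answer it submits. Standard algorithms for this problem take time exponential in $N$. We give an algorithm with expected regret at most $\varepsilon T+T_0$ and running time $\mathrm{poly}(T_0)$ per round, where $T_0=\exp(\tilde O(N^{6/7}\varepsilon^{-12/7}))$. Against the best egalitarian committee, $T_0=\exp(\tilde O(N^{3/4}\varepsilon^{-3}))$. No assumption is made about independence, competency gaps, margins or the number of possible answers.

The result follows from a structural theorem. Along any adversarial stream of points of the Boolean $n$-cube, one can construct $\exp(\tilde O(n^{6/7}))$ features, online and without labels, whose span approximates every halfspace to any fixed average error. The same theorem gives mistake bounds for intersections and other functions of halfspaces under adversarial noise.

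## 1 Introduction

A committee of predictors can be more accurate than any of its members. This is the premise of jury theorems, of ensemble methods, and of systems that pool the answers of several language models. Which committee is best depends on how the members' errors overlap, and this usually has to be learned from feedback.

**Online Mixture of Experts:** Classical algorithms for expert advice compete with the best single expert [2, 3]. Liu and Etesami [1] asked for algorithms that compete with the best committee or weighted vote. They obtain regret bounds in a stochastic model where the accuracy of a vote is computed from independent, fixed competencies. Their weighted algorithm solves a mixed-integer program with $2^N$ binary variables in each round.

For dependent experts, the problem contains distribution-free agnostic learning of halfspaces, which is not expected to have a polynomial-time algorithm [4]. Treating every vote as a separate expert gives small regret, but there are $2^N$ committees and $2^{\Theta(N^2)}$ weighted votes. The best published running time we know of for agnostic learning of halfspaces on the cube is $2^{O(N/\log\log N)}$, and it requires independent samples [5]. We therefore ask: *can a learner keep up with the best weighted vote on every sequence, in time $\exp(N^{1-c})$ for a constant $c>0$?* We show that it can.

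**Key Contributions:**

- **Adversarial Vote Aggregation:** For fixed $\varepsilon$, we compete with all weighted votes in time $\exp(\tilde O(N^{6/7}))$ and with all egalitarian committees in time $\exp(\tilde O(N^{3/4}))$, under bandit feedback (Corollary 1).
- **Online Features for Halfspaces:** We construct a feature map of subexponential dimension that approximates all halfspaces at once on an adversarial stream. The features of each point are fixed when it arrives (Theorem 1).
- **Mistake Bounds:** For Boolean functions of a fixed number of halfspaces on the $n$-cube, we obtain $(1+\varepsilon)\mathrm{OPT}+\exp(\tilde O(n^{6/7}))$ expected mistakes, with time $\exp(\tilde O(n^{6/7}))$ per round (Corollary 2).

## 2 Problem Setting

In round $t$, expert $i$ gives an answer $c_{t,i}$ from an arbitrary set $\mathcal C$. A hidden scoring function $y_t:\mathcal C\to[0,1]$ is fixed at the same time. The learner sees the answers, submits one of them, $\hat c_t$, and observes only $y_t(\hat c_t)$. The answers and scores may depend on the entire past, including the learner's earlier coin flips.

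**Conventions:** Dimensions are sufficiently large, $0<\varepsilon<1/2$, and $\tilde O$ hides powers of the logarithm of the dimension. Logarithms are natural. Running time counts real arithmetic operations, including elementary functions, eigendecompositions and Gaussian sampling. We do not track rounding errors.

### 2.1 Egalitarian and Weighted Majority Voting

For $\theta\in\mathbb R_+^N$, let $\mathrm{Maj}_t(\theta)$ be the score of the answer that carries more than half of the total weight. It is zero if there is no such answer. An *egalitarian committee* is a vector $\theta\in\{0,1\}^N$. When there is one correct answer and the experts are independent, $\mathbb E\,\mathrm{Maj}_t(\theta)$ is the weighted objective of [1] with quota $\|\theta\|_1/2$.

**Remark 1. Competencies Do Not Determine the Best Vote:** Take three experts with competencies $0.70$, $0.69$ and $0.68$. If they are independent, their majority has accuracy above $0.77$. If the sets of questions they answer correctly are nested, their majority has accuracy $0.69$, and the first expert alone is better. An algorithm that uses only competencies is therefore suboptimal in one of the two cases.

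### 2.2 Votes as Halfspaces

Let $X=\{-1,1\}^n$. A *halfspace of weight $W$* is a function $h(x)=\operatorname{sign}w(x)$, where $w(x)=\sum_i w_ix_i$ has integer coefficients, has no zero on $X$, and satisfies $\sum_i|w_i|\le W$. After appending a constant coordinate, every linear threshold function has this form with $W=2^{O(n\log n)}$ [6]. We may thus always take $W\le 2^{n^2}$.

**Lemma 1. Bitwise Voting:** *Let $k=\lceil\log_2N\rceil$ and $n=kN+1$. The answers of a round can be given $k$-bit codes and encoded as a point $x_t\in X$ with the following property. For every $\theta$ there are halfspaces $h_1,\dots,h_k$ that output the code of the majority answer whenever one exists. For egalitarian committees they have weight at most $2N+1$.* (Proof in Appendix A.1.)

All our exponents are expressed through

$$\ell(n,\varepsilon)=\begin{cases}n^{6/7}\varepsilon^{-12/7}&\text{for arbitrary halfspaces},\\ n^{3/4}\varepsilon^{-3}&\text{for halfspaces of weight }n^{O(1)}.\end{cases}$$

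## 3 Online Learning

The standard method for learning under arbitrary label noise is regression on a fixed family of features, usually low-degree monomials [7]. For majorities, any fixed family that approximates them pointwise needs $2^{\Omega(n/\log n)}$ members [8]. Correlational statistical query algorithms face an exponential lower bound [9].

Several recent algorithms for independent samples go beyond fixed features. Diakonikolas, Kane and Ren [10] combine guessing with regression to learn disjunctions agnostically. Alman, Patel and Servedio [11] and Lu [12] learn intersections of two halfspaces from noiseless labels in time $2^{\tilde O(\sqrt n)}$. Esfandiari and Hajiaghayi [5] allow arbitrary labels in time $2^{O(n/\log\log n)}$. Their result permits much smaller errors and larger compositions than ours. Such results do not transfer automatically to adversarial sequences, since efficient PAC learning need not give efficient online learning [13].

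**Definition 1. Regret:** For a set $\Theta$ of weight vectors,

$$R_T=\mathbb E\Big[\max_{\theta\in\Theta}\sum_{t=1}^T\mathrm{Maj}_t(\theta)-\sum_{t=1}^Ty_t(\hat c_t)\Big].$$

### 3.1 Successive Ellipsoid Routing (SER)

**Intuition of SER:** A polynomial approximates $\operatorname{sign}w(x)$ except in a thin slab around the boundary. If the slab holds few points, regression works. If it holds many, then $w(x)$ is far from Gaussian, and we use this to locate $w$ without labels.

To locate $w$, we need the other directions to look roughly Gaussian. SER enforces this by passing exceptional points down a tree of shrinking ellipsoids. An ellipsoid spanned by integer points cannot shrink indefinitely, which bounds the size of the tree. Finally, directions found in the past must be useful in the future. We show that, for each $w$, this fails in only polynomially many time blocks per node.

**Parameters:** Assume $\varepsilon\ge1/n$ and fix an integer $K$ with $2\log n\le K\le n^{1/4}$. Put

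$$\tau=(Kn^2\log n)^{-1/3},\qquad R_0=\sqrt{2\log(16/\varepsilon)},\qquad \gamma=\frac{\varepsilon}{20(R_0+1)},$$

$$J=\min\{2K,\lceil\log_2(nW)\rceil\},\qquad m_0=\lceil n^3e^{n/K}\rceil .$$

The *levels* are the numbers $4K,8K,16K,\dots$ that are at most $n$.

**Definition 2. Region:** A region $E=(F,Q)$ consists of a subspace $F\subseteq\mathbb R^n$ and a positive definite quadratic form $Q$ on $F$, such that $F$ is spanned by points of $X$ with $Q\le37$. We write $x\in E$ when $x\in X\cap F$ and $Q(x)\le1$. Its *potential* is

$$\Phi(F,Q)=4\dim F-\log\det{}_Q(\mathbb Z^n\cap F),$$

where $\det_Q$ is the determinant of the $Q$-Gram matrix of a lattice basis.

Jiang [14] uses a similar lattice-normalized volume in convex minimization. Dunagan and Vempala [15] use a volume potential for outlier removal.

**Lemma 2. Lattice Potential:** *Let $E=(F,Q)$ be a region and let $F'\subseteq F$ be spanned by integer points. Then $\Phi(F',Q)\le\Phi(F,Q)$. If the points of $E$ span $F$, then $\Phi(E)\ge0$, and these points meet at most $\exp\big((\Phi(F,Q)-\Phi(F',Q))/2\big)$ cosets of $F'$.* (Proof in Appendix A.2.)

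**Local Coordinates:** Each node of the tree has a region $E_0=(F_0,Q_0)$ that is spanned by its own points and satisfies $Q_0(x)\ge\|x\|^2/n^2$. Here $\|\cdot\|$ is the standard Euclidean norm. Inside the node we identify $F_0$ with $\mathbb R^r$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|x|^2=rQ_0(x)$. Thus $|x|^2\le r$ on $E_0$.

The *gain* of a region $E$ is $\Phi(E_0)-\Phi(E)$. We put $\phi(x)=xx^\top-I$ and give matrices the Frobenius inner product and norm. For $F\subseteq F_0$, the vector $w_F\in F$ is defined by $w(x)=\langle w_F,x\rangle$ for $x\in F$.

**Lemma 3. Quadratic Caps:** *Let $H$ be symmetric with $|H|=1$, and let $\kappa>0$. One can compute a region $\mathrm{Cap}(H,\kappa)$ of gain at least $\kappa/2-1/4$ that contains every $x\in E_0$ with $\langle H,\phi(x)\rangle\ge\kappa$, or else certify that there is no such $x$.* (Proof in Appendix A.3.)

In the second case the cap is ignored below.

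**The Filter:** A node either *retains* an arriving point or passes it to a region that the node has *opened*. Open regions stay open, and a point in an open region is never retained.

The next rule keeps many sets nearly empty while opening few of them. It adapts randomized rounding for online set cover [16]. Suppose at most $M$ sets are announced over time and at most $m$ points are retained. Fix $p\in(0,1)$ and let $a=4\log(mM)/(pm)$. When $x$ is retained, open each announced set containing $x$ independently with probability

$$\min\{1,(1+a)^j/(mM)\},$$

where $j$ counts the points previously retained in that set since its announcement.

**Lemma 4. Filtering:** *Suppose $m\ge3$ and $a\le1$. Every set receives fewer than $pm$ retained points after its announcement. With probability at least $1-e^{-n^2}$, only $O(n^2\log(mM)/p)$ sets are opened, even against an adaptive adversary.* (Proof in Appendix A.4.)

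**Definition 3. Regular Measure:** Let $\mu$ be a probability measure on the points of $E_0$. For a complex function $f$ with $|f|\le1$, put

$$A_f(z)=\mathbb E_\mu\big[f(x)e^{i\langle z,x\rangle+\tau|x|^2/2}\big],\qquad V_f(z)=\mathbb E_\mu\big[f(x)\big(i(1-\tau)x+z\big)e^{i\langle z,x\rangle+\tau|x|^2/2}\big].$$

We call $\mu$ *regular* if the following hold, with $C_0$ a sufficiently large absolute constant.

1. $\mathbb E_\mu\langle H,\phi(x)\rangle^2\le33K^2|H|^2$ for all symmetric $H$.
2. For every such $f$ and $z\sim\mathcal N(0,\tau I)$, both $\mathbb E|A_f-\mathbb EA_f|^2$ and $\mathbb E|V_f-\mathbb EV_f|^2$ are at most $C_0$.

**Definition 4. Traps and Charts:** A *candidate* is a pair $(F,v)$ with $v\in F$, where $F$ is spanned by points $x\in E_0$ satisfying $|\langle v,x\rangle|\le2\sqrt r$. Its region is $(F,Q_v)$, where

$$Q_v(x)=\frac{|x|^2+\langle v,x\rangle^2/(4r)}{r+1}.$$

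A candidate is a *trap* if this region has gain at least $K$, and a *chart* otherwise.

**Lemma 5. Decoding a Heavy Slab:** *There is a randomized polynomial-time decoder that takes a regular measure $\mu$ and outputs a candidate or nothing. Let $\operatorname{sign}w$ be a halfspace of weight $W$, let $\rho\ge1$, and suppose that $Z=\{x\in\operatorname{supp}\mu:|w(x)|\le\rho\}$ has measure at least $\varepsilon$. With probability at least*

$$p_0=\exp\big(-O(J\log^3n/(\tau\varepsilon^4))\big),$$

*the decoder outputs $(F,v)$ such that:*

- *(a) $Z\subseteq F$, and $(F,Q_v)$ contains every $x\in E_0\cap F$ with $|w(x)|\le\rho$;*
- *(b) $(F,v)$ is a trap, or $|w_F/\sigma-v|\le1$ for some $0<\sigma\le\rho/\gamma$.*

(Proof in Appendix A.5.)

The decoder makes Tikhomirov's characteristic-function form of Stein's method [17] algorithmic. It also guesses a Gaussian vector that is slightly correlated with the unknown direction, as in [11].

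**Lemma 6. Features of a Chart:** *A chart defines $\exp(\tilde O(K+\sqrt n/\varepsilon))$ features $E_0\to[-1,1]$ that can be evaluated online. Suppose $|w_F/\sigma-v|\le1$ with $0<\sigma\le\rho/\gamma$. Then some linear combination of these features, with coefficient norm $\exp(\tilde O(K+\sqrt n/\varepsilon))$, lies in $[-1,1]$ on $E_0$ and is within $\varepsilon$ of $\operatorname{sign}w(x)$ whenever $|w(x)|\ge\rho/2$.* (Proof in Appendix A.6.)

---

**Algorithm 1: Successive Ellipsoid Routing (SER)**

*Routing a point $x_t$.* Start at the root region $(\mathbb R^n,\|\cdot\|^2/n)$.

1. On entering a region $(F,Q)$, let $F'$ be the span of all points sent to it, including $x_t$. If $F'$ has just grown, give the region a new current node, with $E_0=(F',(1-1/n)Q+\|\cdot\|^2/n^2)$.
2. If $x_t$ lies in a region opened by the current node, enter the first such region and return to step 1.
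3. Otherwise the node retains $x_t$. Output a vector $\psi_t$ with coordinates indexed by (node, block, chart, feature). It holds the features of the charts of this node's current block, and is zero elsewhere.

*Maintaining a node.* Retained points are grouped into consecutive blocks. A block that begins after $s_0$ points have been retained has length $m=\max\{m_0,\lceil s_0/n^4\rceil\}$. Apply the following rules in each block, with fresh filters.

- **(R1)** Divide the block into sub-blocks of length $\lceil m/n^3\rceil$, the last possibly shorter. Before each, compute an orthonormal eigenbasis $(H_j)$ of $\sum\phi(x)\otimes\phi(x)$, summed over the block so far. Open all $\mathrm{Cap}(\pm H_j,4K)$.
- **(R2)** For each level $s$, run a filter with $p=e^{-s/K}$. Each retained point $x'$ announces $\mathrm{Cap}(x'x'^\top/|x'|^2,\,s-1)$ to it.
- **(R3)** Before the block begins, consider every nonempty family of at most $1+33K^2/\varepsilon$ earlier blocks of the node. Run the decoder $\lceil n^4/p_0\rceil$ times on the average of their empirical measures. Announce the regions of all resulting traps to a filter with $p=\varepsilon$. The resulting charts are the charts of this block.

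---

**Lemma 7. Regularity of Blocks:** *The empirical measure of every completed block is regular. So is any average of such measures from one node.* (Proof in Appendix A.7.)

**Theorem 1. Online Features for All Halfspaces:** *There is $B=\exp(\tilde O(\ell(n,\varepsilon)))$ with the following property. For every $T\le e^n$, a randomized online algorithm maps an adaptively chosen sequence $x_1,\dots,x_T\in X$ to vectors $\psi_t\in[-1,1]^B$ in time $\mathrm{poly}(B,T)$. The vector $\psi_t$ is determined by $x_t$ and the state before round $t$. With probability at least $1-e^{-n}$, for every halfspace $h$ there is a vector $u$ with $\|u\|\le B$ such that*

$$|u^\top\psi_t|\le1\ \text{ for all }t,\qquad\sum_{t=1}^T\big|h(x_t)-u^\top\psi_t\big|\le\varepsilon T.$$

*Sketch of Proof:* The potential bounds the number of nodes by $\exp(\tilde O(n/K))$. Fix $w$, and in each block consider the thinnest dyadic slab that holds an $\varepsilon$ fraction of the points. In all but polynomially many blocks of a node, the slab points lie in the span of earlier slab points at the same scale. The decoder has then already returned a candidate for this slab. By (R3) the candidate cannot be a trap, so it is a chart and Lemma 6 applies. Balancing $n/K$ against $J/(\tau\varepsilon^4)$ gives the exponent. (Full proof in Appendix A.8.)

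### 3.2 Online Weighted Majority Voting (Bandit Feedback)

We first solve a more general game. In each round the learner sees $x_t\in X$ and chooses an action $a_t\in\{-1,1\}^k$, where $k\le n$. It observes only $y_t(a_t)$, where $y_t:\{-1,1\}^k\to[0,1]$ is adversarial. Regret is measured against the best policy $x\mapsto(h_1(x),\dots,h_k(x))$ formed from $k$ halfspaces.

We use online gradient descent [18], with the projection reduction of Cutkosky and Orabona [19]. Let $B$ be given by Theorem 1 at accuracy $\varepsilon/k$, and put

$$G=2^k/\varepsilon,\qquad D=(2B)^k,\qquad T_0=\lceil(3GD^2/\varepsilon)^2\rceil .$$

---

**Algorithm 2: Weighted Majority Voting with Routed Features**

Every $T_0$ rounds, restart the feature algorithm and reset the matrix $U_t$ to zero. In each round:

1. Compute $\Psi_t=(1,\psi_t)^{\otimes k}$ and $z_t=U_t\Psi_t\in\mathbb R^{2^k}$. Let $q_t$ be the Euclidean projection of $z_t$ onto the probability simplex.
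2. Draw $a_t$ from $\pi_t=(1-\varepsilon)q_t+\varepsilon\,\mathrm{Unif}$. Put $\hat y_t=\big(y_t(a_t)/\pi_t(a_t)\big)e_{a_t}$.
3. Put $g_t=-\hat y_t+G(z_t-q_t)/\|z_t-q_t\|$, omitting the second term if $z_t=q_t$.
4. Update $U_{t+1}=U_t-g_t\Psi_t^\top/(2G\sqrt{T_0})$.

---

**Theorem 2. Regret Bound for $k$ Halfspaces:** *There is an algorithm whose expected regret is at most $\varepsilon T+T_0$ for every $T$, and whose running time is $\mathrm{poly}(T_0)$ per round, where $T_0=\exp(\tilde O(k\,\ell(n,\varepsilon/k)))$.*

*Sketch of Proof:* By Theorem 1, each policy is approximated by a randomized policy that is linear in $\Psi_t$. Gradient descent competes with all such linear policies. (Full proof in Appendix A.9.)

Combining Theorem 2 with Lemma 1 answers the question of the introduction.

**Corollary 1. Regret Bound for Majority Voting:** *Against any adaptive adversary, under bandit feedback, one can achieve $R_T\le\varepsilon T+T_0$ in time $\mathrm{poly}(T_0)$ per round, where*

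$$T_0=\begin{cases}\exp\big(\tilde O(N^{6/7}\varepsilon^{-12/7})\big)&\text{for }\Theta=\mathbb R_+^N,\\ \exp\big(\tilde O(N^{3/4}\varepsilon^{-3})\big)&\text{for }\Theta=\{0,1\}^N.\end{cases}$$

Theorem 2 also covers weighted plurality voting over a fixed number of answers, with a fixed tie-breaking order. The winner is determined by pairwise comparisons, and each comparison is a halfspace in the one-hot encoding of the votes.

**Corollary 2. Mistake Bound:** *In online binary classification on $X$, let $\mathrm{OPT}$ be the number of mistakes of the best Boolean function of $k$ halfspaces. There is an algorithm that makes at most $(1+\varepsilon)\mathbb E[\mathrm{OPT}]+T_1$ mistakes in expectation, on sequences of any length, in time $\mathrm{poly}(T_1)$ per round. Here $T_1=\exp(\tilde O(n^{6/7}k^{19/7}\varepsilon^{-24/7}))$.* (Proof in Appendix A.10.)

## 4 Conclusion

A learner can compete with the best weighted vote of $N$ arbitrarily dependent experts in time $\exp(\tilde O(N^{6/7}))$, even against an adaptive adversary and under bandit feedback. The lower bounds for fixed features are avoided by building the features from the votes as they arrive.

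The result has limitations. The learner is improper, since its own rule need not be a weighted vote. The guarantee becomes nontrivial only after $T_0$ rounds, so it is a result about computational complexity and does not give a practical procedure. We do not claim that the exponents are optimal. It remains open whether they can be lowered to $1/2$ on adversarial sequences, and whether a polynomial horizon is compatible with subexponential time.

## Appendix A: Proofs for Core Theory

### A.1 Proof of Lemma 1

Encode an answer by the index of the first expert who gives it, written as a string in $\{-1,1\}^k$. Let $x$ consist of the codes $(x_{i1},\dots,x_{ik})$ of all $N$ answers and a constant coordinate $x_0=1$. A string is decoded as the answer of the expert it indexes, or of expert 1 if there is no such expert.

Let $h_j(x)=1$ exactly when $\sum_i\theta_ix_{ij}\ge0$. An answer with more than half of the weight wins each of these $k$ votes. For $\theta\in\{0,1\}^N$ we have $h_j=\operatorname{sign}(x_0+2\sum_i\theta_ix_{ij})$. ∎

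### A.2 Proof of Lemma 2

Let $d=\dim F-\dim F'$. Let $\mathcal L$ be the projection of $\mathbb Z^n\cap F$ onto the $Q$-orthogonal complement of $F'$. Extending a basis of $\mathbb Z^n\cap F'$ to a basis of $\mathbb Z^n\cap F$ gives

$$\Phi(F,Q)-\Phi(F',Q)=4d-\log\det{}_Q\mathcal L .$$

The lattice $\mathcal L$ contains $d$ independent vectors with $Q\le37<e^4$. Hadamard's inequality shows that the right side is nonnegative.

Now suppose that the points of $E$ span $F$. Hadamard's inequality gives $\det_Q(\mathbb Z^n\cap F)\le1$, so $\Phi(E)\ge0$.

The coset bound is trivial for $d=0$. For $d\ge1$, the lattice $\mathcal L$ contains $d$ independent vectors of length at most $1$, so its covering radius is at most $\sqrt d/2$. The cosets that meet $E$ give distinct points of $\mathcal L$ in the unit ball. Their Voronoi cells each have volume $(\det_Q\mathcal L)^{1/2}$ and lie in the ball of radius $\frac32\sqrt d$. That ball has volume at most $(9\pi e/2)^{d/2}\le e^{2d}$. The number of cosets is therefore at most $e^{2d}(\det_Q\mathcal L)^{-1/2}$, as claimed. ∎

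### A.3 Proof of Lemma 3

Put $a=\operatorname{tr}H+\kappa$, so that the condition reads $x^\top Hx\ge a$. If $a>r$, no point of $E_0$ satisfies it. Otherwise define

$$Q'(x)=\frac{x^\top(I-H/2)x}{r-a/2}.$$

This form is positive definite and at most $3Q_0$. Hence $(F_0,Q')$ is a region, and it contains the required points. Since $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$, its gain is

$$\log\det(I-H/2)-r\log\Big(1-\frac a{2r}\Big)\ge-\frac{\operatorname{tr}H}2-\frac14+\frac a2=\frac\kappa2-\frac14.\qquad∎$$

### A.4 Proof of Lemma 4

Write $b_j=(1+a)^j/(mM)$. Since $1+a\ge e^{a/2}$, we have $b_j\ge1$ for $j\ge pm/2$. A set therefore receives at most $\lceil pm/2\rceil+1$ retained points. This is less than $pm$, because $pm>4$.

For $z\in X$, let $L(z)$ be the sum of the success probabilities of all coins flipped so far for sets containing $z$. Since $(1-b)e^b\le1$, the process

$$e^{L(z)}\,\mathbf 1\{\text{all these coins have failed}\}$$

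is a nonnegative supermartingale. By the maximal inequality and a union bound, with probability at least $1-2^ne^{-2n^2}$ every retained point $x$ has $L(x)\le2n^2$ on arrival.

When $x$ is retained, all earlier coins for sets containing $x$ have failed, so their probabilities were the untruncated values $b_i$. Also $b_j=b_0+a\sum_{i<j}b_i$. The coins flipped for $x$ thus have total probability at most $1/m+aL(x)$. On the event above, the total over the whole stream is at most $L^*=1+2amn^2$.

Finally, $2^{\#\text{successes}}e^{-\text{total probability}}$ is a supermartingale. Outside a further event of probability $e^{-2n^2}$, there are at most $2(L^*+2n^2)=O(n^2\log(mM)/p)$ successes. ∎

### A.5 Proof of Lemma 5

A *guess* below is a uniformly random choice from the stated finite set. We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. Put

$$\eta=\varepsilon/4,\qquad\Lambda=\gamma^{-1}\sqrt{2\log(20/\varepsilon)}=O(\varepsilon^{-1}\log n).$$

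#### Step 1: Locating a large Fourier coefficient

*Claim.* Given a regular $\mu$ and a function $f$ with $|f|\le1$, one can sample a vector $\hat\xi$ in polynomial time with the following property. For each $\xi$ with $|\xi|\le\Lambda$ and $|\mathbb E_\mu fe^{i\langle\xi,x\rangle}|\ge\eta$,

$$\Pr\big[|\hat\xi-\xi|\le R_0+1\big]\ge\exp\big(-O(\log^3n/(\tau\varepsilon^4))\big).$$

**Removing large eigenvalues.** Let $\Sigma=\mathbb E_\mu xx^\top$. Regularity gives $|\Sigma-I|^2\le33K^2$. Hence the span $U$ of the eigenvectors with eigenvalue above $2$ has dimension at most $33K^2$. Let $\Pi$ be the projection onto $U^\perp$.

From a grid of size $n^{O(K^2)}$, guess $\xi_0\in U$ within $\eta/(4\sqrt n)$ of $\xi-\Pi\xi$. Put $\xi^*=\xi_0+\Pi\xi$. Since $|x|\le\sqrt n$, the Fourier coefficient at $\xi^*$ has modulus at least $3\eta/4$.

Start from $\hat\xi=\xi_0$. We maintain $\zeta=\xi^*-\hat\xi\in U^\perp$ and shrink $R=|\zeta|\le\Lambda$ until $R\le R_0$.

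**The Gaussian identity fails somewhere.** Suppose $R>R_0$. Put $f_0=fe^{i\langle\hat\xi,x\rangle}$, which is known, and define

$$\chi(t)=\mathbb E_\mu f_0e^{it\langle\zeta,x\rangle},\qquad s(t)=\mathbb E_\mu f_0\,(ix+t\zeta)e^{it\langle\zeta,x\rangle}.$$

Then $\big(e^{t^2R^2/2}\chi(t)\big)'=e^{t^2R^2/2}\langle\zeta,s(t)\rangle$. Integrate over $[0,1]$ and use $1-t^2\ge1-t$ to obtain

$$\frac{3\eta}4\le|\chi(1)|\le e^{-R^2/2}+\frac2{R^2}\max_{0\le t\le1}|\langle\zeta,s(t)\rangle|.$$

Since $e^{-R^2/2}\le\eta/4$, some $t\in[0,1]$ has $|\langle\zeta,s(t)\rangle|\ge\eta R^2/4$. Fix this $t$.

**A noisy frequency suffices.** The algorithm can evaluate

$$Y(g)=\Pi\,\mathbb E_\mu\big[f_0\,(i(1-\tau)x+g)\,e^{i\langle g,x\rangle+\tau|x|^2/2}\big].$$

Suppose first that $g=t\zeta+z$ with $z\sim\mathcal N(0,\tau I)$. With $f_1=f_0e^{it\langle\zeta,x\rangle}$,

$$Y(g)=\Pi V_{f_1}(z)+t\zeta A_{f_1}(z).$$

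Gaussian integration gives $\mathbb EA_{f_1}=\mathbb E_\mu f_1$ and $\mathbb EV_{f_1}=i\,\mathbb E_\mu f_1x$. So $\mathbb EY=\Pi s(t)$. Because $\Pi\Sigma\Pi\preceq2I$, this mean has norm at most $\sqrt2+R$. Regularity now gives $\mathbb E|Y|^2\le CR^2$ for an absolute constant $C\ge1$.

Let $c=|\langle\zeta,Y\rangle|/(R|Y|)$, with $c=0$ when $Y=0$. By Cauchy–Schwarz,

$$\eta R/4\le\mathbb E[c|Y|]\le R\sqrt{C\,\mathbb Ec^2}.$$

Put $\beta=\eta/(8\sqrt C)$. Then $\mathbb Ec^2\ge4\beta^2$, and hence $\Pr[c\ge\beta]\ge\beta^2$. When $c\ge\beta$, one of the four real vectors $\pm\operatorname{Re}Y,\pm\operatorname{Im}Y$ has cosine at least $\beta$ with $\zeta$.

**Guessing the noisy frequency.** The algorithm draws $g\sim\mathcal N(0,\tau I)$ instead. Under this law, the likelihood ratio of the shifted Gaussian has second moment $e^{t^2R^2/\tau}$. By Cauchy–Schwarz, the event $c\ge\beta$ still has probability at least $\beta^4e^{-\Lambda^2/\tau}$.

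Guess the right one of the four vectors, call it $y$, and guess a power of two $\tilde R\in(R/2,R]$ among $O(\log n)$ possibilities. Add $\beta\tilde R\,y/|y|$ to $\hat\xi$. The new squared distance is at most

$$R^2-2\beta^2R\tilde R+\beta^2\tilde R^2\le(1-\beta^2/2)R^2 .$$

After $O(\varepsilon^{-2}\log n)$ successful steps, $R\le R_0$. We guess the number of steps. Multiplying the success probabilities, and using $K^2\le1/\tau$, proves the claim.

#### Step 2: Halving the error

*Claim.* Suppose we are given a subspace $F$, a vector $v\in F$, and a set $S\subseteq F\cap\operatorname{supp}\mu$. Let $\omega\in F$ be unknown, with

$$|\omega-v|\le1,\qquad\mu\{x\in S:|\langle\omega,x\rangle|\le\gamma\}\ge\varepsilon .$$

Then one can sample $v'\in F$ such that $|\omega-v'|\le1/2$ with probability at least $\exp(-O(\log^3n/(\tau\varepsilon^4)))$.

Draw $\lambda\sim\mathcal N(0,\gamma^{-2})$ and put $c(\lambda)=\mathbb E_\mu[\mathbf 1_S\cos(\lambda\langle\omega,x\rangle)]$. Then

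$$\mathbb E\,c(\lambda)=\mathbb E_\mu\big[\mathbf 1_Se^{-\langle\omega,x\rangle^2/(2\gamma^2)}\big]\ge0.6\,\varepsilon .$$

Since $c\le1$, we have $c(\lambda)\ge\eta$ with probability at least $0.35\varepsilon$. Each of the events $|\lambda|<2(R_0+1)$ and $|\lambda|>\Lambda$ has probability at most $0.1\varepsilon$. So with probability at least $0.15\varepsilon$, neither occurs and $c(\lambda)\ge\eta$.

In that case Step 1 applies to $f=\mathbf 1_Se^{i\lambda\langle v,x\rangle}$ and $\xi=\lambda(\omega-v)$. Return the projection of $v+\hat\xi/\lambda$ onto $F$.

#### Step 3: Descending through the scales

The decoder starts with $S=\operatorname{supp}\mu$, $F=\operatorname{span}S$ and $v=0$. It guesses a number of iterations in $\{0,\dots,J\}$. Each iteration does the following.

1. Obtain $v'$ from Step 2 and set $v\leftarrow2v'$.
2. Replace $S$ by $\{x\in S:|\langle v,x\rangle|\le2\sqrt r\}$, and abort if this is empty. Replace $F$ by $\operatorname{span}S$ and project $v$ onto $F$.
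3. Guess whether to reset $v$ to $0$.

Any output $(F,v)$ is a candidate.

For the analysis, keep a scale $\sigma$, initially $|w_F|$. Halve it in line 1. If $|w_F|<\sigma$ after line 2, the correct guess is to reset, and we then set $\sigma=|w_F|$. Otherwise the correct guess is not to reset. Note that $w_F\ne0$, because $w$ has no zero on $X$. The correct time to stop is as soon as $\sigma\le\rho/\gamma$, or else after $J$ iterations.

On a run where all guesses and all calls to Step 2 succeed, the following hold between iterations:

- $Z\subseteq S$, $\ |w_F|\ge\sigma$, and $|w_F/\sigma-v|\le1$;
- $|\langle v,x\rangle|\le2\sqrt r$ for all $x\in S$, and for all $x\in E_0\cap F$ with $|w(x)|\le\rho$.

Indeed, an iteration starts with $\rho<\gamma\sigma$, so Step 2 applies to $\omega=w_F/\sigma$. After halving we still have $\rho\le\sigma$. Hence any $x\in E_0\cap F$ with $|w(x)|\le\rho$ satisfies $|\langle v,x\rangle|\le1+\sqrt r$. Projection and resetting then give all the invariants. They imply (a).

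For (b), suppose that $\sigma>\rho/\gamma$ after $J$ iterations. The bound $Q_0\ge\|\cdot\|^2/n^2$ shows that initially $\sigma\le nW$. Each iteration at least halves $\sigma$, so we must have $J=2K$. Consider the form

$$Q^\sigma(x)=\frac{|x|^2+w(x)^2/\sigma^2}{r},\qquad\Phi(F,Q^\sigma)=\Phi(F,Q_0)-\log\big(1+|w_F|^2/\sigma^2\big).$$

By Lemma 2, this potential is initially at most $\Phi(E_0)$. One iteration affects it as follows.

- Halving $\sigma$ lowers it by at least $\log(5/2)$, since $|w_F|\ge\sigma$.
- Before halving, $|w(x)|\le3\sigma\sqrt r$ on $S$. After halving, $Q^\sigma\le37$ on the same set, which spans $F$. By Lemma 2, shrinking $F$ does not raise the potential.
- A reset lowers $\sigma$, and so lowers the potential.

At the end, therefore, $\Phi(F,Q^\sigma)\le\Phi(E_0)-2K\log(5/2)$.

For any candidate,

$$\Phi(F,Q_v)\le\Phi(F,Q_0)+1-\log\big(1+|v|^2/(4r)\big).\tag{1}$$

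Moreover, $1+|w_F|^2/\sigma^2\le3+2|v|^2\le8r\big(1+|v|^2/(4r)\big)$. The gain of $(F,Q_v)$ is thus at least

$$2K\log(5/2)-1-\log(8n)\ge K .$$

So the output is a trap. Multiplying the success probabilities over at most $J$ iterations gives $p_0$. ∎

### A.6 Proof of Lemma 6

For a chart, (1) gives

$$\big[\Phi(E_0)-\Phi(F,Q_0)\big]+\log\big(1+|v|^2/(4r)\big)<K+1 .$$

Both terms are nonnegative. By Lemma 2, the points of $E_0$ meet at most $e^{(K+1)/2}$ cosets of $F$. Also $|v|^2\le4re^{K+1}$.

Partition $E_0$ into *cells* according to the coset $x+F$ and the integer $\lfloor\langle v,x\rangle\rfloor$. There are $O(ne^K)$ cells, and they can be numbered in order of first appearance. Let

$$y(x)=\big(x/\sqrt n,\ \{\langle v,x\rangle\}\big)\in[-1,1]^{r+1},$$

where braces denote the fractional part. The features are the products of a cell indicator with a monomial in $y(x)$ of degree at most $q=O(\sqrt n\,\gamma^{-1}\log(1/\varepsilon))$.

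Put $e=w_F/\sigma-v$, so that $|e|\le1$. The function $w(x)-\langle w_F,x\rangle$ is constant on each coset of $F$. On a cell, therefore,

$$w(x)=\text{constant}+\sigma\big(\{\langle v,x\rangle\}+\langle e,x\rangle\big).$$

So $w$ varies by at most $3\sqrt n\,\sigma\le\Delta:=3\sqrt n\,\rho/\gamma$ on the cell. If its sign is constant there, use that constant. Otherwise $|w|\le\Delta$ on the cell, and $w/\Delta$ is an affine function of $y(x)$ whose coefficients have absolute sum $O(\sqrt n)$.

We use the following standard fact; see, for example, [20]. For $\delta\in(0,1)$ there is a polynomial of degree $O(\delta^{-1}\log(1/\varepsilon))$ that is bounded by $1$ on $[-1,1]$ and is within $\varepsilon$ of $\operatorname{sign}s$ for $\delta\le|s|\le1$.

Apply this polynomial to $w/\Delta$, with $\delta=\gamma/(6\sqrt n)$. By its Chebyshev expansion, a degree-$q$ polynomial bounded by $1$ on $[-1,1]$ has coefficients of absolute sum $e^{O(q)}$. After substitution, the sum is $n^{O(q)}$. Since $q=\tilde O(\sqrt n/\varepsilon)$, summing over the cells proves the lemma. ∎

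### A.7 Proof of Lemma 7

Both conditions of Definition 3 are convex in $\mu$. It suffices to treat one completed block, of length $m$.

**Condition 1.** We use the potential argument of matrix multiplicative weights [21]. Let $m'=\lceil m/n^3\rceil$ and $\beta=1/(2n^2m')$. Let $\Gamma$ be the sum of $\phi\otimes\phi$ before a sub-block, and let $\Delta$ be the sum over that sub-block, which has length $m''$. Since $|\phi|^2\le2n^2$, we have $0\preceq\beta\Delta\preceq I$.

By (R1), every point of the sub-block satisfies $|\langle H_j,\phi(x)\rangle|\le4K$ for an eigenbasis $(H_j)$ of $\Gamma$. The Golden–Thompson inequality gives

$$\operatorname{tr}e^{\beta(\Gamma+\Delta)}\le\operatorname{tr}\big[e^{\beta\Gamma}(I+2\beta\Delta)\big]\le(1+32\beta K^2m'')\operatorname{tr}e^{\beta\Gamma}.$$

The initial trace is at most $n^2$. At the end of the block, therefore,

$$\lambda_{\max}(\Gamma)\le32K^2m+2\beta^{-1}\log n\le33K^2m .$$

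This is condition 1. By duality, every complex function $g$ satisfies

$$|\mathbb E_\mu g\phi|^2\le33K^2\,\mathbb E_\mu|g|^2.\tag{2}$$

**Overlaps.** Let $x,x'$ be independent samples from $\mu$ and put $P=\langle x,x'\rangle$. If $P^2\ge ns$, the later of the two points lies in the level-$s$ cap announced by the earlier one. By (R2) and Lemma 4, every level $s$ satisfies

$$\Pr[P^2\ge ns]\le2e^{-s/K}+1/m\le3e^{-s/K}.$$

Since $|P|\le n$, it follows that $\Pr[P^2\ge ns]\le8e^{-s/(2K)}$ for all $s\ge0$. Also $\mathbb EP^2=|\mathbb E_\mu xx^\top|^2=O(n)$, by (2).

Split expectations at $|P|=P_0:=\sqrt{40Kn\log n}$, and note that $\tau P_0\le1$. The event $|P|>P_0$ has probability at most $8n^{-20}$. By Cauchy–Schwarz and the subgaussian tail, it contributes $o(1)$ to each expectation below. Hence

$$\mathbb Ee^{\tau|P|}=O(1),\qquad\mathbb EP^2e^{\tau|P|}=O(n),\qquad\mathbb EP^4e^{\tau|P|}=O(Kn^2\log n).\tag{3}$$

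**Condition 2.** For a polynomial $p$ and $z\sim\mathcal N(0,\tau I)$,

$$\mathbb E\big[p(z)e^{i\langle z,y\rangle}\big]=e^{-\tau|y|^2/2}\,\mathbb E\,p(z+i\tau y).$$

So the variance of $A_f$ is $\mathbb E\big[f(x)\overline{f(x')}(e^{\tau P}-1)\big]$, which is $O(1)$ by (3).

The same identity gives $\mathbb E|V_f|^2=\mathbb E\big[f(x)\overline{f(x')}\,\mathcal K(x,x')\big]$, where

$$\mathcal K=e^{\tau P}\big[\tau r+\langle x-\tau x',\,x'-\tau x\rangle\big]=e^{\tau P}\big[P(1-\tau P)+\tau q+\tau^2P\big]$$

and

$$q=\langle\phi(x),\phi(x')\rangle=P^2-|x|^2-|x'|^2+r .$$

Since $\mathbb EV_f=i\,\mathbb E_\mu fx$, the variance of $V_f$ is the quadratic form of the kernel $\mathcal K-P$ at $f$. Taylor expansion, together with $|q|\le P^2+n$, gives

$$\mathcal K-P=\tau q+\tau^2Pq-\tfrac12\tau^2P^3+O\Big(\big(\tau^3P^4+\tau^3nP^2+\tau^2|P|\big)e^{\tau|P|}\Big).$$

We bound the four contributions in turn.

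- The first is $\tau|\mathbb E_\mu f\phi|^2\le33\tau K^2$, by (2).
- The second is $\tau^2\sum_{j=1}^r|\mathbb E_\mu fx_j\phi|^2\le33\tau^2K^2n$, again by (2).
- The third is $-\frac12\tau^2|\mathbb E_\mu fx^{\otimes3}|^2\le0$.
- The remainder is $O(1+\tau^3Kn^2\log n)$, by (3).

Each is bounded above by a constant, because $\tau^3Kn^2\log n=1$ and $K\le n^{1/4}$. ∎

### A.8 Proof of Theorem 1

Put $L=n/K+J/(\tau\varepsilon^4)$. Choose $K=\lfloor n^{1/7}\varepsilon^{12/7}\rfloor$ for arbitrary weights, where $J\le2K$. Choose $K=\lfloor n^{1/4}\varepsilon^3\rfloor$ for polynomial weights, where $J=O(\log n)$.

If $K<2\log n$, the claimed bound permits $B=2^n$, and the indicator vector of $x_t$ is a valid feature map. We use the same map if the bound $\exp(\tilde O(L))$ obtained below exceeds $e^n$. In the remaining case, $\varepsilon\ge1/n$ and $L=\tilde O(\ell(n,\varepsilon))$, and we run SER.

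**Blocks and filters.** Each block multiplies a node's count of retained points by at least $1+n^{-4}$. So a node has at most $3n^5$ blocks. Rule (R3) therefore considers $\exp(O(K^2\varepsilon^{-1}\log n))$ families and produces $\exp(\tilde O(L))$ candidates per block.

Every filter has $\log(mM)=O(n)$ and $pm\ge n^3$, so Lemma 4 applies.

**Size of the tree.** Assign level $4K$ to the regions opened by (R1) and (R3). A region of level $s$ then has gain at least $s/4$.

The node created in routing step 1 contains every point sent to its region within $F'$, because $\|x\|^2=n$. In particular, it is spanned by its own points. By Lemma 2, its potential exceeds that of the region by at most $-n\log(1-1/n)\le2$.

Passing to a child at level $s$ thus lowers the potential by at least $s/8$. The potential starts below $2n\log n$ and stays nonnegative. Along any path, therefore, the levels satisfy

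$$\sum_js_j\le16n\log n,$$

and the depth is at most $4n\log n/K$. In particular, routing terminates, and only $n^{O(1)}T$ blocks and filters are ever created.

With probability at least $1-e^{-n}/2$, all filters satisfy the bound of Lemma 4. Each region creates at most $n$ nodes, so a node then has at most $n^{O(1)}e^{s/K}$ children at level $s$. Multiplying along a path and summing over the sequences of levels bounds the number of nodes by

$$\exp\big(O(n\log^2n/K)\big).$$

Together with Lemma 6, this gives dimension $\exp(\tilde O(L))$ and the stated running time. If any filter exceeds its bound, the algorithm outputs zero from then on.

**Success of the decoder.** Fix a node and a halfspace $\operatorname{sign}w$. For a completed block $b$, let $\rho_b$ be the least $\rho\in\{1,2,4,\dots,2^{n^2}\}$ such that at least an $\varepsilon$ fraction of its points satisfy $|w(x)|\le\rho$. Let $Z_b$ be the set of these points. Since $|w|\ge1$ on $X$, less than an $\varepsilon$ fraction of the block satisfies $|w(x)|\le\rho_b/2$.

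Suppose $\operatorname{span}Z_b$ has codimension $d$ in $F_0$, and let $H$ be the projection onto its orthogonal complement. Then $\langle H,\phi\rangle=-d$ on $Z_b$. Regularity gives $\varepsilon d^2\le33K^2d$, so $d\le33K^2/\varepsilon$.

At the start of a block, for each $\rho$, let $F_\rho$ be the span of the sets $Z_{b'}$ over the earlier blocks with $\rho_{b'}=\rho$. If there is such a block, the codimension bound shows that at most $1+33K^2/\varepsilon$ of them already span $F_\rho$. Their average is regular by Lemma 7, and it gives mass at least $\varepsilon$ to $\{|w|\le\rho\}$.

Except with probability $e^{-n^4}$, rule (R3) therefore produces a candidate $(F,v)$ that satisfies both conclusions of Lemma 5 and has $F\supseteq F_\rho$. There are $e^{O(n^3)}$ choices of $w$, $\rho$ and block. So with probability at least $1-e^{-n}/2$, this holds for all of them at once.

**Approximation.** Call a completed block $b$ *novel* if $Z_b\not\subseteq F_{\rho_b}$, where $F_{\rho_b}$ is taken at the start of $b$. Each novel block increases the dimension of one of $n^2+1$ subspaces. A node therefore has at most $n(n^2+1)$ novel blocks.

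Let $b$ be completed and not novel, and take the candidate above for $\rho=\rho_b$. By Lemma 5(a), its region contains $Z_b$, which accounts for at least an $\varepsilon$ fraction of the block. By (R3) and Lemma 4, every trap contains less than an $\varepsilon$ fraction. So the candidate is a chart.

Lemma 5(b) and Lemma 6 now give coefficients for this chart's features. The resulting error is at most $\varepsilon$ where $|w|>\rho_b/2$ and at most $2$ elsewhere. Its average over the block is at most $3\varepsilon$.

Different blocks use disjoint coordinates. Let $u$ consist of these coefficients, with zeros elsewhere. Then $\|u\|\le\exp(\tilde O(L))$ and $|u^\top\psi_t|\le1$.

On novel and unfinished blocks, the error is $1$ per point. In a node that retains $T'$ points, such blocks contain at most $2n^3(m_0+1+T'/n^4)$ points. Summing over the nodes, the total error is at most

$$5\varepsilon T+B_0,\qquad B_0=\exp(\tilde O(n/K)).$$

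If $T\ge B_0/\varepsilon$, this is at most $6\varepsilon T$. If $T<B_0/\varepsilon$, use the features $\psi_t=e_t$ instead, which give zero error. Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. ∎

### A.9 Proof of Theorem 2

Consider one complete epoch. Assume first that $T_0\le e^n$, so that Theorem 1 applies. On its success event, take vectors $u_1,\dots,u_k$ for the best policy $h=(h_1,\dots,h_k)$. Let $U$ be the matrix whose row $a$ is $2^{-k}\bigotimes_j(1,a_ju_j)$. Then

$$(U\Psi_t)_a=\prod_{j=1}^k\frac{1+a_ju_j^\top\psi_t}2 .$$

This is a probability vector. Its total variation distance from the point mass at $h(x_t)$ is at most $\frac12\sum_j|h_j(x_t)-u_j^\top\psi_t|$. Hence

$$\sum_ty_t(h(x_t))\le\sum_ty_t^\top U\Psi_t+\varepsilon T_0 .$$

Both $\|U\|_F$ and $\|\Psi_t\|$ are at most $D$.

For any $q$ in the simplex, the projection inequality gives $(z_t-q_t)^\top(z_t-q)\ge\|z_t-q_t\|^2$. Since $\|\hat y_t\|\le G$, it follows that

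$$\hat y_t^\top(q-q_t)\le\hat y_t^\top(q-z_t)+G\|z_t-q_t\|\le g_t^\top(z_t-q).$$

Take $q=U\Psi_t$. Telescoping $\|U_t-U\|_F^2$, with $\|g_t\|\le2G$, gives

$$\sum_t\hat y_t^\top(U\Psi_t-q_t)\le\sum_tg_t^\top(U_t-U)\Psi_t\le2GD^2\sqrt{T_0}.\tag{4}$$

The estimate $\hat y_t$ is conditionally unbiased, so $\sum_t(\hat y_t-y_t)^\top q_t$ has mean zero. By orthogonality of martingale differences,

$$\mathbb E\sup_{\|U\|_F\le D}\sum_t(y_t-\hat y_t)^\top U\Psi_t\le D\,\mathbb E\Big\|\sum_t(y_t-\hat y_t)\Psi_t^\top\Big\|_F\le GD^2\sqrt{T_0}.$$

Exploration costs at most $\varepsilon T_0$. Failure of Theorem 1 costs at most $e^{-n}T_0\le\varepsilon T_0$. By the choice of $T_0$, the expected regret of the epoch is at most $4\varepsilon T_0$.

If the prescribed $T_0$ exceeds $e^n$, take $\Psi_t$ to be the indicator vector of $x_t$ and $D=2^n$, and redefine $T_0$ accordingly. Every policy is then represented exactly. The same proof applies, and the new $T_0$ is within the stated bound.

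A final incomplete epoch costs at most $T_0$. Summing over the epochs and rescaling $\varepsilon$ proves the theorem. ∎

### A.10 Proof of Corollary 2

We may assume $\varepsilon\le1/4$. As a base learner, use Algorithm 2 at accuracy $\varepsilon^2/4$, with two actions, the exact reward vector in place of $\hat y_t$, and no exploration.

To represent $f(h_1,\dots,h_k)$, add up the rows of $U$ according to the value of $f$. The resulting matrix has norm at most $2^{k/2}(1+B^2)^{k/2}\le D$.

Let $e_t$ be the base learner's probability of error. By (4) and Theorem 1, on every prefix of an epoch, $\sum e_t$ exceeds the comparator's mistakes by at most $\varepsilon^2T_0/2$, unless the features fail. Failure has conditional probability at most $\varepsilon^2/2$. So each epoch that is begun, complete or not, contributes expected excess at most $\varepsilon^2T_0$.

Now modify the learner. If it assigns probability $q$ to a label, predict that label with probability $(q-\varepsilon)/(1-2\varepsilon)$, clipped to $[0,1]$.

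- If $e_t\le\varepsilon$, the prediction is certainly correct. Discard the round and restore the previous state.
- Otherwise keep the round. The probability of a mistake is at most $e_t/(1-2\varepsilon)$.

Since $\psi_t$ is determined by $x_t$ and the previous state, discarding reveals no future coins. The kept rounds therefore form a valid adaptive sequence for Theorem 1.

Let $Y$ be the sum of $e_t$ over the kept rounds. Each completed epoch contributes more than $\varepsilon T_0$ to $Y$, so at most $1+Y/(\varepsilon T_0)$ epochs begin. Hence

$$\mathbb EY\le\mathbb E[\mathrm{OPT}]+\varepsilon^2T_0\Big(1+\frac{\mathbb EY}{\varepsilon T_0}\Big)\le\mathbb E[\mathrm{OPT}]+T_0+\varepsilon\,\mathbb EY .$$

The expected number of mistakes is therefore at most

$$\frac{\mathbb E[\mathrm{OPT}]+T_0}{(1-\varepsilon)(1-2\varepsilon)} .$$

Finally, $k\,\ell(n,\varepsilon^2/k)=n^{6/7}k^{19/7}\varepsilon^{-24/7}$. Rescaling $\varepsilon$ completes the proof. ∎
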